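# A short proof of the minimax bounds for testing and quadratic functional estimation in circular convolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schluttenhofer and Johannes (2020a) determine the minimax radius for testing uniformity of a circular density from noisy observations, and the minimax risk for estimating its squared distance to the uniform density. We give a short, self-contained proof of their four bounds. Both upper bounds follow from one application of Parseval's identity. All lower bounds follow from one second moment, computed at the uniform density. In particular, the elbow term needs no information bound of its own: replacing observations at random by artificial ones carries the testing hypotheses to a point where the functional has a linear part. The proof also removes the balance condition between bias and variance, and the boundedness of the error density.

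## 1 Introduction

**The statistical model.** Let $[0,1)$ carry addition modulo one, and let $\mathcal D$ be the set of square-integrable probability densities on it. For $n\ge2$ we observe
$$Y_1,\dots,Y_n\overset{\text{iid}}{\sim}g=f\circledast\varphi ,$$
where $\circledast$ is circular convolution, $\varphi\in\mathcal D$ is known and $f\in\mathcal D$ is unknown. Write $e_j(x)=e^{2\pi ijx}$ and $f_j=\int f\,\overline{e_j}$, so that $g_j=f_j\varphi_j=\mathbb E_f\,e_j(-Y_1)$. We suppose that no $\varphi_j$ vanishes. Given $R>0$ and a positive non-increasing sequence $(a_j)_{j\ge1}$, the density $f$ ranges over the convex set
$$\mathcal E=\Big\{f\in\mathcal D:\ \sum_{j\ne0}a_{|j|}^{-2}|f_j|^2\le R^2\Big\}.$$
We denote the uniform density by $f_\circ\equiv1$, and the $L^2$-norm for Lebesgue measure on $[0,1)$ or $[0,1)^n$ by $\|\cdot\|$.

**Related literature.** The result reproved here is due to Schluttenhofer and Johannes (2020a), cited below as SJ, and we use their estimator and test. Their upper bounds rest on the variance formula for U-statistics. Their lower bounds combine a $\chi^2$-bound for a hypercube, a reduction from estimation to testing, and a separate argument for the elbow term, which has its own hypotheses, reduction lemma and Hellinger computation. Schluttenhofer and Johannes (2020b) treat adaptive testing. In a Gaussian sequence model, Kroll (2019) likewise proves separate lower bounds for the terms of the risk, and imposes balance conditions.

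Most of our tools are classical. The martingale decomposition in Section 2 is the one in the usual proof of the Efron–Stein inequality (Boucheron et al., 2013, Section 3.1). The second-moment method with random signs is that of Ingster (1993). The weights on the hypercube, which SJ also use, and the max–min form of the radius appear in Laurent et al. (2012), following Baraud (2002). The Cauchy–Schwarz step in Section 5 is a form of the constrained risk inequality of Brown and Low (1996); see also Cai and Low (2006) and Duchi and Ruan (2018). Mixing a sample with draws from a known distribution is a familiar device in distribution testing (Goldreich, 2016). We have not seen it used to deduce the elbow term from the hypercube at the null, which is the main simplification here.

**Quadratic functional estimation.** The target is $\mathrm q^2(f)=\|f-f_\circ\|^2=\sum_{j\ne0}|f_j|^2$. The maximal risk of an estimator and the minimax risk are
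$$r^2(\hat{\mathrm q}^2,\mathcal E)=\sup_{f\in\mathcal E}\mathbb E_f\big(\hat{\mathrm q}^2-\mathrm q^2(f)\big)^2,\qquad r^2(\mathcal E)=\inf_{\hat{\mathrm q}^2}r^2(\hat{\mathrm q}^2,\mathcal E).$$

**The testing task.** For a test $\Delta$ of the hypothesis $f=f_\circ$ and a separation radius $\rho$, let
$$\mathcal R(\Delta\mid\mathcal E,\rho)=\mathbb P_{f_\circ}(\Delta=1)+\sup_{f\in\mathcal E,\ \mathrm q(f)\ge\rho}\mathbb P_f(\Delta=0),\qquad \mathcal R(\mathcal E,\rho)=\inf_\Delta\mathcal R(\Delta\mid\mathcal E,\rho).$$
A supremum over an empty alternative is zero.

**Methodology.** For $j\ne0$ and $k\ge0$ put
$$w_j=\frac1{n|\varphi_j|^2},\qquad \nu_k^4=\sum_{0<|j|\le k}w_j^2 .$$
Then $w_j=w_{-j}\ge1/n$, so $\nu_k$ increases from $\nu_0=0$ to infinity. Since $nw_j|g_j|^2=|f_j|^2$, the estimator
$$\hat{\mathrm q}_k^2=\frac1{n-1}\sum_{0<|j|\le k}w_j\sum_{l\ne m}e_j(Y_l-Y_m)\tag{1.1}$$
has mean $\mathrm q_k^2(f)=\sum_{0<|j|\le k}|f_j|^2$. For $f\in\mathcal E$ its bias is controlled by the first omitted frequency:
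$$0\le\mathrm q^2(f)-\mathrm q_k^2(f)\le R^2a_{k+1}^2.\tag{1.2}$$
The associated test is $\Delta_{\alpha,k}=\mathbf 1\{\hat{\mathrm q}_k^2\ge C_\alpha\nu_k^2\}$ for $k\ge1$, and $\Delta_{\alpha,0}=0$.

**Minimax results.** Let $\kappa_\star=\min\{k\ge1:a_k\le\nu_k\}$. The minimum $a_k\wedge\nu_k$ equals $\nu_k$ for $k<\kappa_\star$ and $a_k$ for $k\ge\kappa_\star$. Hence
$$\rho_\diamond:=\max_{k\ge1}\,(a_k\wedge\nu_k)=a_{\kappa_\star}\vee\nu_{\kappa_\star-1}.\tag{1.3}$$
The lower bounds will produce the first expression, and the upper bounds at $k=\kappa_\star-1$ the second. They therefore match without any balance condition. Define further
$$r_\circ^4=\sup_{m\ge1}a_m^2\,(a_m^2\wedge w_m),\qquad \mathfrak a=2\sum_{j\ge1}a_j^2,\qquad c=\sup_{f\in\mathcal E}\|f\circledast\varphi\|_\infty .$$
We have $1\le c\le\|\varphi\|_\infty$. By the Cauchy–Schwarz inequality also $c\le1+Ra_1\|\varphi\|$, so $c$ is always finite.

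**Theorem 1.1 (Minimax risk and minimax radius).** *Let $n\ge2$, $\alpha\in(0,1)$, $A>0$ and $\zeta=R^2\wedge\frac1{2(1\vee a_1^2)}$.*

*(i) We have $r^2(\mathcal E)\le\big(R^4+4c(1+R^2)\big)\,(\rho_\diamond^4\vee r_\circ^4)$.*

*(ii) If $A^2\ge R^2+16c/\alpha$, then $\mathcal R(\mathcal E,A\rho_\diamond)\le\alpha$.*

*(iii) If $\mathfrak a<\infty$ and $A^2\le R^2\wedge\mathfrak a^{-1}\wedge\sqrt{\log(1+4\alpha^2)}$, then $\mathcal R(\mathcal E,A\rho_\diamond)\ge1-\alpha$.*

*(iv) We have $r^2(\mathcal E)\ge\frac1{13}\zeta^2r_\circ^4$. If $\mathfrak a<\infty$, then also $r^2(\mathcal E)\ge\frac19(1\wedge R^2\wedge\mathfrak a^{-1})^2\rho_\diamond^4$.*

SJ state their bounds in terms of $\rho_\star=\min_{k\ge1}(a_k\vee\nu_k)$. Their lower bounds involve a balance parameter $\eta\in(0,1]$ with $\eta\,(a_{\kappa_\star}^2\vee\nu_{\kappa_\star}^2)\le a_{\kappa_\star}^2\wedge\nu_{\kappa_\star}^2$. Monotonicity gives $a_k\wedge\nu_k\le a_l\vee\nu_l$ for all $k,l\geq1$, and so
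$$\eta\,\rho_\star^2\le\rho_\diamond^2\le\rho_\star^2 .$$
Thus Theorem 1.1 yields their upper bounds (Theorem 2.4, Corollary 3.3) and their lower bounds (Proposition 4.1, Corollary 5.2, Proposition 5.3). Our upper bounds are proved for every $k$, so they also cover the procedures of SJ. Appendix A compares the constants and records three small corrections that the printed statements require.

**Outline of the paper.** Sections 2 to 5 prove parts (i) to (iv), in this order. No result of the papers cited above is used in these proofs.

## 2 Upper bound for the estimation risk

As a function of any one observation, the estimator is a trigonometric polynomial. We therefore reveal the observations one at a time.

**Proposition 2.1 (Variance bound).** *For $f\in\mathcal E$ and $k\ge0$,*
$$\operatorname{var}_f(\hat{\mathrm q}_k^2)\le4c\,\Big(\nu_k^4+\sum_{0<|j|\le k}w_j|f_j|^2\Big).\tag{2.1}$$

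*Proof of Proposition 2.1.* Let $M_l=\mathbb E_f(\hat{\mathrm q}_k^2\mid Y_1,\dots,Y_l)$. By (1.1) and $w_j=w_{-j}$, the variable $M_l$ is a function of $Y_1,\dots,Y_{l-1}$ plus
$$\frac2{n-1}\sum_{0<|j|\le k}w_jS_{lj}\,e_j(Y_l),\qquad\text{where } S_{lj}=\sum_{m<l}e_j(-Y_m)+(n-l)g_j .$$
Here $S_{lj}$ has mean $(n-1)g_j$ and variance at most $l-1$. Orthogonality of martingale increments, the bound $g\le c$ and Parseval's identity give
$$\begin{aligned}
\operatorname{var}_f(\hat{\mathrm q}_k^2)&=\sum_{l=1}^n\mathbb E_f\operatorname{var}_f(M_l\mid Y_1,\dots,Y_{l-1})\\
&\le\frac{4c}{(n-1)^2}\sum_{0<|j|\le k}w_j^2\sum_{l=1}^n\mathbb E_f|S_{lj}|^2
\le4c\sum_{0<|j|\le k}w_j^2\Big(n|g_j|^2+\frac n{2(n-1)}\Big).
\end{aligned}$$
Now use $nw_j|g_j|^2=|f_j|^2$ and $n\le2(n-1)$. ∎

**Theorem 2.2 (Risk of the estimator).** *For every $k\ge0$,*
$$r^2(\hat{\mathrm q}_k^2,\mathcal E)\le\big(R^4+4c(1+R^2)\big)\,\big(a_{k+1}^4\vee\nu_k^4\vee r_\circ^4\big).$$

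*Proof of Theorem 2.2.* For $1\le j\le k$ we have
$$a_j^2w_j=(a_j^2\wedge w_j)(a_j^2\vee w_j)\le r_\circ^4\vee w_j^2\le r_\circ^4\vee\nu_k^4 .$$
So the sum in (2.1) is at most $R^2(r_\circ^4\vee\nu_k^4)$. Add the squared bias from (1.2). ∎

The choice $k=\kappa_\star-1$ proves Theorem 1.1(i).

## 3 Upper bound for the radius of testing

For testing we bound the sum in (2.1) by the mean of the statistic, so that $r_\circ$ does not appear.

**Proposition 3.1 (Risk of the test).** *Let $C_\alpha\ge4c/\alpha$ and $A^2\ge R^2+4C_\alpha$. For every $k\ge0$,*
$$\mathcal R\big(\Delta_{\alpha,k}\mid\mathcal E,\,A(a_{k+1}\vee\nu_k)\big)\le\alpha .$$

*Proof of Proposition 3.1.* For $k=0$ the alternative is empty by (1.2). Let $k\ge1$. The statistic $\hat{\mathrm q}_k^2/\nu_k^2$ has mean $x=\mathrm q_k^2(f)/\nu_k^2$. Since $w_j\le\nu_k^2$ in (2.1), its variance is at most $4c(1+x)$.

Under the null $x=0$, and Chebyshev's inequality bounds the type I error by $4c/C_\alpha^2\le\alpha/4$. Under the alternative (1.2) gives $x\ge4C_\alpha\ge16$, and the type II error is at most
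$$\frac{4c(1+x)}{(x-C_\alpha)^2}\le\frac{4c\cdot\frac98x}{(\frac34x)^2}=\frac{8c}x\le\frac\alpha2 .\qquad∎$$

The choices $k=\kappa_\star-1$ and $C_\alpha=4c/\alpha$ prove Theorem 1.1(ii).

## 4 Lower bound for the radius of testing

One construction serves this section and the next. For a finite non-empty set $J$ of positive integers and signs $\tau\in\{\pm1\}^J$, put
$$\nu_J^4=2\sum_{j\in J}w_j^2,\qquad b_J^2=R^2a_{\max J}^2\wedge\frac1{2|J|},\qquad h^\tau=\nu_J^{-2}\sum_{j\in J}\tau_jw_j\,(e_j+e_{-j}).$$
We write $\mathbb E_\tau$ for the average over all signs.

**Lemma 4.1 (Hypercube at the uniform density).** *Let $0\le\rho\le b_J$ and $f^\tau=1+\rho h^\tau$. Then $f^\tau\in\mathcal E$ and $\mathrm q(f^\tau)=\rho$. The Lebesgue density $L$ of the mixture $\mathbb E_\tau\mathbb P_{f^\tau}$ satisfies*
$$\|L\|^2\le\exp(\rho^4/\nu_J^4).$$

*Proof of Lemma 4.1.* The function $h^\tau$ is real, with integral zero and norm one. It has $2|J|$ frequencies, so $|h^\tau|\le\sqrt{2|J|}$ by the Cauchy–Schwarz inequality. Hence $f^\tau$ is a density with $\mathrm q(f^\tau)=\rho$. It lies in $\mathcal E$ because $\rho\le Ra_{\max J}$.

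Let $g^\tau=f^\tau\circledast\varphi$ and $x_j=2\rho^2w_j/\nu_J^4$. By Parseval's identity,
$$0\le\int g^\tau g^\sigma=1+\frac1n\sum_{j\in J}\tau_j\sigma_jx_j .$$
Using $1+t\le e^t$ and $\cosh t\le e^{t^2/2}$, we obtain
$$\|L\|^2=\mathbb E_\tau\mathbb E_\sigma\Big(\int g^\tau g^\sigma\Big)^n\le\prod_{j\in J}\cosh x_j\le\exp\Big(\frac12\sum_{j\in J}x_j^2\Big)=\exp(\rho^4/\nu_J^4).\qquad∎$$

Let $k$ attain the maximum in (1.3). Since $2ka_k^2\le\mathfrak a$, the set $J=\{1,\dots,k\}$ satisfies
$$\nu_J\ge\rho_\diamond\qquad\text{and}\qquad b_J^2\ge(R^2\wedge\mathfrak a^{-1})\,\rho_\diamond^2.\tag{4.1}$$

*Proof of Theorem 1.1(iii).* By (4.1), Lemma 4.1 applies with $\rho=A\rho_\diamond$ and gives $\|L\|^2\le1+4\alpha^2$. The law $\mathbb P_{f_\circ}$ is Lebesgue measure and $\int L=1$. So, by the Cauchy–Schwarz inequality, every test satisfies
$$\mathcal R(\Delta\mid\mathcal E,\rho)\ge\int\Delta+\int(1-\Delta)L=1-\int\big(\Delta-\tfrac12\big)(L-1)\ge1-\tfrac12\sqrt{\|L\|^2-1}\ge1-\alpha.\qquad∎$$

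## 5 Lower bound for the estimation risk

At $f_\circ$, a perturbation of size $\rho$ changes the functional by $\rho^2$. At distance $b\geq\rho$ from $f_\circ$ it can change it by an amount of order $b\rho$, and this causes the elbow. Because $\mathcal E$ is convex, the hypercube can be moved there by altering the sample.

**Proposition 5.1 (Moving the hypercube).** *Let $\rho=b_J\wedge\nu_J$. Then $3r(\mathcal E)\ge\rho^2$. If $|J|=1$, then also $3r(\mathcal E)\ge b_J\rho/2$.*

*Proof of Proposition 5.1.* **Reduction step.** Fix an estimator with finite maximal risk $s^2$, a density $u\in\mathcal E$ and $\lambda\in[0,1]$. Independently for each $l$, keep $Y_l$ with probability $\lambda$, and otherwise replace it by a fresh draw from $u\circledast\varphi$. This turns a sample from $\mathbb P_f$ into a sample from $\mathbb P_{\lambda f+(1-\lambda)u}$.

Apply the estimator to the new sample, and let $T$ be its conditional expectation given the original one. By convexity of $\mathcal E$ and Jensen's inequality,
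$$\mathbb E_f\big(T-Q(f)\big)^2\le s^2\quad\text{for all }f\in\mathcal E,\qquad\text{where }Q(f)=\mathrm q^2\big(\lambda f+(1-\lambda)u\big).$$
Take $f^\tau$ and $L$ from Lemma 4.1, so that $\|L\|\le\sqrt e<2$. The triangle and Cauchy–Schwarz inequalities give
$$\mathbb E_\tau|Q(f^\tau)-Q(f_\circ)|\le\mathbb E_\tau\mathbb E_{f^\tau}|T-Q(f^\tau)|+\int|T-Q(f_\circ)|\,L\le s+s\|L\|\le3s.\tag{5.1}$$

**Choice of $\lambda$ and $u$.** For $\lambda=1$ the left side of (5.1) equals $\rho^2$. If $|J|=1$, take $\lambda=\frac12$ and $u=1+b_Jh^+$, which lies in $\mathcal E$ by Lemma 4.1. Then $Q(f^\pm)=(b_J\pm\rho)^2/4$, so the left side of (5.1) is at least $\frac12\big(Q(f^+)-Q(f^-)\big)=b_J\rho/2$. ∎

*Proof of Theorem 1.1(iv).* The bound involving $\rho_\diamond$ is the first claim of Proposition 5.1 combined with (4.1).

For $J=\{m\}$ the two claims together give $3r(\mathcal E)\ge b_J^2\wedge\frac12b_J\nu_J$. Here $b_J^2\ge\zeta a_m^2$ and $\nu_J^2=\sqrt2\,w_m\ge2\sqrt2\,\zeta w_m$. Therefore
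$$9\,r^2(\mathcal E)\ge\frac{\zeta^2}{\sqrt2}\,a_m^2(a_m^2\wedge w_m).$$
Take the supremum over $m$ and note that $9\sqrt2<13$. ∎

This completes the proof of Theorem 1.1.

**Illustration 5.2.** Write $\sim$ for equality up to constant factors. If $\kappa_\star\ge2$, then $\rho_\star\le a_{\kappa_\star-1}\wedge\nu_{\kappa_\star}$. Hence $\rho_\diamond\sim\rho_\star$ as $n\to\infty$ whenever $a_k/a_{k+1}$ or $\nu_{k+1}/\nu_k$ is bounded for $k\geq1$. This covers the three cases evaluated by SJ, whose rates we recall. Polynomial exponents are assumed to exceed $1/2$.

| $a_j$ | $\lvert\varphi_j\rvert$, $j\geq1$ | radius $\rho_\diamond^2$ | risk $\rho_\diamond^4\vee r_\circ^4$ |
|---|---|---|---|
| $j^{-s}$ | $j^{-p}$ | $n^{-4s/(4s+4p+1)}$ | $n^{-8s/(4s+4p+1)}\vee n^{-1}$ |
| $j^{-s}$ | $e^{-j^p}$ | $(\log n)^{-2s/p}$ | $(\log n)^{-4s/p}$ |
| $e^{-j^s}$ | $j^{-p}$ | $n^{-1}(\log n)^{(4p+1)/(2s)}$ | $n^{-1}$ |

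In general the two radii differ. Take a wrapped normal error with $\varphi_j=e^{-j^2}$, and let $a_j=e^{-j^2}$ and $n=\lceil e^{2k^2+2(k+1)^2}\rceil$. Then $\nu_k\sim a_{k+1}$ and $\nu_{k+1}\sim a_k$. Thus $\rho_\diamond\sim a_{k+1}$ and $\rho_\star\sim a_k$, so $\rho_\star$ exceeds the true order by an unbounded factor.

## A Appendix: comparison with the printed statements

Nothing in this appendix is needed for the proofs above. Numbers attached to SJ refer to arXiv:2004.12714.

### A.1 The estimation upper bound

Theorem 2.4 of SJ has the constant $C=(1+R^2)(R^2+\|\varphi\|_\infty)$. At a minimiser $k$ of $a_k\vee\nu_k$, our Theorem 2.2 gives the bound $4C(\rho_\star^4\vee r_\circ^4)$. This differs from the printed statement in two respects, and both changes are needed. To see this, repeat the proof of Proposition 2.1 with $g\equiv1$. It gives the identity
$$\mathbb E_{f_\circ}(\hat{\mathrm q}_k^2)^2=\frac{2n}{n-1}\,\nu_k^4.\tag{A.1}$$

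*The factor 4 cannot be lowered for this estimator.* Let $n=2$ and $a_1\le\nu_1$. Then $\kappa_\star=1$ is the minimiser, and $\rho_\star=\nu_1\ge r_\circ$. By (A.1) the risk is at least $4(\rho_\star^4\vee r_\circ^4)$, while $C$ can be arbitrarily close to one.

*The dimension must be read as a minimiser.* SJ define $\kappa_\star$ as a minimiser in their introduction, but as the crossing index in their (2.5). For the crossing index the bound can fail. Let $\varphi_{\pm1}=1/4$ and $\sum_{|j|\ge2}|\varphi_j|\le1/2$, and fix $n$ with $\nu_1<a_1$. As $\varphi_{\pm2}\to0$, the crossing index becomes $2$ and (A.1) diverges, whereas $\rho_\star\vee r_\circ\le a_1$ and $\|\varphi\|_\infty\le2$. Theorem 2.2 does cover the crossing index, with an extra factor $\eta^{-2}$.

### A.2 The testing bounds

The conditions of Proposition 3.1 of SJ force $C_\alpha\ge4\|\varphi\|_\infty/\alpha$. With $\widetilde A_\alpha>C_\alpha$, as in their Remark 3.2, their separation constant satisfies $\overline A_\alpha^2\ge R^2+C_\alpha^2\ge R^2+4C_\alpha$. So our Proposition 3.1 applies to their constants. Theorem 1.1(iii) gives the constant of their Proposition 4.1, with $\log(1+2\alpha^2)$ improved to $\log(1+4\alpha^2)$.

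### A.3 The estimation lower bounds

The constants printed in Corollary 5.2 and Proposition 5.3 of SJ do not involve the size of $(a_j)$. However, the former inherits a dependence on $\mathfrak a$ from their Proposition 4.1, and the proof of the latter uses $a_1\le1$. With these restored, the constants in Theorem 1.1(iv) are at least as large as theirs.

Some such dependence is necessary. Every density has $|f_{\pm1}|\le1$, so the zero estimator shows that $r(\mathcal E)\le2+R^2a_2^2$. Yet if $\varphi_{\pm1}\to0$ and $a_1=\nu_1$, with $n$ and the other $a_j$ fixed, then $\eta=1$ is admissible and both $\rho_\star$ and $r_\circ$ diverge.
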